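\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\infmax}{\textsc{InfMax}}
\newcommand{\yes}{\textsf{YES}}
\newcommand{\no}{\textsf{NO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Triadic Closure Threshold for\\ Nonsubmodular Influence Maximization with Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization with known thresholds on $N$ vertices is NP-hard to approximate within $N^{1-\gamma}$ for every $\gamma>0$, and Schoenebeck and Tao showed that this persists on hierarchical blockmodels. We determine how much triadic closure removes this hardness when the algorithm has a small \emph{slack}, meaning that its seeds are evaluated with all thresholds divided by $1+\varepsilon$. Call a weighted network \emph{$c$-transitive} if $w(u,z)\geq c\cdot\min\{w(u,v),w(v,z)\}$ for all distinct $u,v,z$. Hierarchical blockmodels are the case $c=1$. For positive, polynomially related weights, the critical value is $c=1/2$.

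First, for $c\geq1/2$, we find in quasi-polynomial time $k$ seeds that infect, with slack, at least as many vertices as the best $k$ seeds infect without it. This covers tie strengths inversely proportional to distance in an arbitrary metric. If all thresholds are perturbed by a small common random factor that the algorithm sees, we obtain, with probability $1-\varepsilon$, a $(1-\varepsilon)$-approximation with no slack.

Second, for every $c<1/2$, the $N^{1-\gamma}$ NP-hardness survives any constant slack together with any constant-factor increase in the number of seeds, even for distance-decay networks in the plane. In this range our algorithm takes time $\exp(N^{1-1/\log_2(1/c)+o(1)})$. For small slack, the Almost-Exponential Time Hypothesis implies that this exponent is optimal and that polynomial time is impossible for every $c<1$.
\end{abstract}

\section{Introduction}

In a threshold cascade~\cite{Gra78}, an agent adopts a behavior once enough of its contacts have adopted it. The \emph{influence maximization problem} (\infmax)~\cite{DR01,KKT03} asks for $k$ initial adopters, or seeds, whose cascade is as large as possible. When the expected size of the cascade is a submodular function of the seed set, the greedy algorithm is a $(1-1/e)$-approximation~\cite{KKT03,MR10}. Behaviors that need reinforcement from several contacts violate submodularity. For such cascades, \infmax{} on $N$ vertices is NP-hard to approximate within $N^{1-\gamma}$ for every $\gamma>0$~\cite{KKT03}.

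Schoenebeck and Tao~\cite{ST19} asked whether a realistic assumption on the network can remove this obstacle. They studied the \emph{hierarchical blockmodel}, where communities form a tree and the strength of a tie is set by the smallest community containing both endpoints. They proved that the $N^{1-\gamma}$ hardness remains, and they gave an exact algorithm when influence between sibling communities flows in only one direction. Since few network models are simpler than a tree of communities, this seems to leave little hope for networks with mutual influence.

Their hard instances, however, are finely tuned: the fate of the cascade depends on a vanishing fraction of a threshold. Thresholds are never known so accurately. It is therefore natural to give the algorithm a small \emph{slack}. We evaluate its seeds with thresholds that are, say, one percent lower, and compare the outcome with the optimum for the original thresholds. Slack alone does not help on general networks. We show that it does help together with a local and classical assumption on the network.

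That assumption is \emph{triadic closure}. Granovetter~\cite{Gra73} observed that two people with strong ties to a common friend tend to have at least a weak tie to each other. We quantify this by calling a weighted network \emph{$c$-transitive} if
\[
w(u,z)\geq c\cdot\min\{w(u,v),w(v,z)\}\qquad\text{for all distinct }u,v,z.
\]
At $c=1$ these networks are exactly the hierarchical blockmodels, and as $c\to0$ the condition becomes empty. In between lie the distance-decay networks: for any metric $d$, the weights $w=d^{-\alpha}$ are $2^{-\alpha}$-transitive.

\textbf{Key Question: How much triadic closure does a network need before nonsubmodular influence maximization with a small slack stops being hard?}

The answer is $c=1/2$, which corresponds to the exponent $\alpha=1$. This is the exponent in Zipf's gravity law~\cite{Zipf46}. It is also close to the exponent measured for Facebook friendships~\cite{BSM10}, although larger exponents have been found in other data~\cite{Lam08}.

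Networks with $c=1/2$ can be very far from hierarchical. For $w(i,j)=1/|i-j|$ on $\{1,\ldots,N\}$, every hierarchical blockmodel with weights at least $w$ overestimates some weight by a factor of $N-1$. Moreover, all symmetric weights with values in $\{1/2,1\}$ are $1/2$-transitive, so the strong ties may form an arbitrary graph.

\subsection{Our Results}

In this summary, weights are positive and polynomially related, $\varepsilon>0$ is a constant, and thresholds are part of the input unless we say otherwise. We write $\alpha(c)=\max\{1,\log_2(1/c)\}$.

First, we give an algorithm for $c$-transitive networks that finds $k$ seeds whose cascade with slack $1+\varepsilon$ is at least as large as the optimal cascade without slack (Theorem~\ref{thm:alg}). It uses no additional seeds and places no restriction on the direction of influence. Its running time is
\[
\exp\left(N^{1-1/\alpha(c)}\cdot\mathrm{polylog}\,N\right),
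\]
which is quasi-polynomial for $c\geq1/2$. The algorithm also handles gravity laws in which agents have different masses.

We derive two consequences with the same running time. If all thresholds are multiplied by a common random factor close to $1$, revealed to the algorithm, then with probability $1-\varepsilon$ we get a $(1-\varepsilon)$-approximation with no slack (Theorem~\ref{thm:smooth}). If the weights are edge probabilities, and the graph and independent random thresholds are sampled after the seeds are chosen, we get a $(1-\varepsilon)$-approximation with slack, provided that all thresholds are at least a large multiple of $\log N$ (Theorem~\ref{thm:stoch}).

Second, for every $c<1/2$, it is NP-hard to approximate \infmax{} on $c$-transitive networks within $N^{1-\gamma}$, even with any constant slack and any constant multiple of the budget (Theorem~\ref{thm:hard}). The hard networks are point sets in the plane with $w(u,v)=\|u-v\|^{-\alpha}$, for any fixed $\alpha>1$. Hence, unless NP has quasi-polynomial time algorithms, $c=1/2$ is the exact boundary. Even in the plane, the critical exponent is $1$ rather than the dimension.

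Finally, we prove lower bounds on the running time for small slack under the Almost-Exponential Time Hypothesis. For every $c<1/2$, the exponent $1-1/\alpha(c)$ cannot be lowered (Theorem~\ref{thm:exp}). For every $c<1$, there is no polynomial time algorithm (Theorem~\ref{thm:nopoly}). By~\cite[Theorem~1]{ST19}, the slack cannot be removed in the worst case either.

\subsection{Related Work}

The closest work is~\cite{ST19}, from which we take the question, the cascade model, and the plan of running a dynamic program over nested communities. Angell and Schoenebeck~\cite{AS17} ran such a program on hierarchical decompositions of general graphs and found that it performs well in experiments. Theorem~\ref{thm:alg} gives a guarantee for a much slower algorithm of this kind. Schoenebeck, Tao and Yu~\cite{STY19} found optimal seeds for a common threshold $r$ on stochastic hierarchical blockmodels, under density assumptions, in the limit where the tree and the budget are fixed and the communities grow. Ben-Zwi et al.~\cite{BHLN11} solved target set selection on graphs of bounded treewidth. Further hardness results for nonsubmodular cascades appear in~\cite{Chen09,LCSZ17}. Chen and Mossel~\cite{CM23} found a computational phase transition for influence maximization in Ising models, where the parameter is the temperature. We know of no earlier guarantee for threshold cascades that is based on triadic closure or on distance decay in a general metric.

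Our proofs combine several known ideas. We pass from triadic closure to a metric by Frink's lemma~\cite{Fri37}; Schroeder~\cite{Sch06} showed that its constant $2$ is sharp. Our cuts come from region growing~\cite{LR99}. Dynamic programming over randomly placed cuts follows Arora~\cite{Aro98} and Talwar~\cite{Tal04}, and letting the program choose the radii follows~\cite{BGK12}. Guessing a small sample of the optimum goes back to~\cite{Alt94,AKK99}, and our sampling weights are in the spirit of sensitivity sampling~\cite{LS10}. Lemma~\ref{lem:digraph} is a routine reduction in the style of~\cite{Chen09}, with a duplicated verifier as in~\cite{ST19}.

\section{Preliminaries}

A \emph{network} consists of a set $V$ of $N\geq2$ vertices and a weight $w(u,v)>0$, the influence of $u$ on $v$, for all distinct $u,v\in V$. We write $w_{\min}$ and $w_{\max}$ for the extreme weights. Each vertex has a threshold $\theta_v>0$. The budget $k$ satisfies $1\leq k\leq N$.

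\begin{definition}
The \emph{cascade of strength $\lambda>0$} from a seed set $S$ starts with $S$ infected. In each round, every uninfected $v$ with
$\lambda\sum_{u\text{ infected}}w(u,v)\geq\theta_v$
becomes infected. Let $\sigma_\lambda(S)$ be the final number of infected vertices, and let $\OPT_\lambda=\max_{|S|\leq k}\sigma_\lambda(S)$. A set $S$ with $|S|\leq k$ \emph{solves \infmax{} with slack $\lambda$} if $\sigma_\lambda(S)\geq\OPT_1$.
\end{definition}

In the language of~\cite{ST19}, strength $1$ is the general threshold model with linear local influence functions and point-mass threshold distributions. Running times count arithmetic operations.

\subsection{Assumptions on the Network}

\begin{definition}
For $c\in(0,1]$, a network is \emph{$c$-transitive} if $w$ is symmetric and $w(u,z)\geq c\cdot\min\{w(u,v),w(v,z)\}$ for all distinct $u,v,z$. Its \emph{aspect ratio} is $\Phi=w_{\max}/w_{\min}$.
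\end{definition}

When $c=1$, the relation ``$u=v$ or $w(u,v)\geq s$'' is an equivalence relation for each $s$. The classes are nested as $s$ varies, so they form a hierarchy tree. Conversely, every hierarchical blockmodel with positive weights is $1$-transitive.

\begin{definition}
For $\alpha,\kappa\geq1$, an \emph{$(\alpha,\kappa)$-gravity network} is a network given together with a metric $d$ on $V$ and masses $m_u>0$ such that
\[
\frac{m_u}{\kappa\,d(u,v)^\alpha}\leq w(u,v)\leq\frac{m_u}{d(u,v)^\alpha}\qquad\text{for all distinct }u,v.
\]
Its \emph{aspect ratio} $\Phi$ is the larger of $w_{\max}/w_{\min}$ and the ratio of the largest to the smallest nonzero distance.
\end{definition}

The symmetric law $w(u,v)=m_um_v/d(u,v)^\alpha$ takes this form after dividing the threshold and incoming weights of each $v$ by $m_v$. Exponents $\alpha<1$ reduce to $\alpha=1$, because $d^\alpha$ is then a metric.

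\begin{lemma}\label{lem:frink}
Let $\alpha=\alpha(c)$. A $c$-transitive network of aspect ratio $\Phi$ is an $(\alpha,8^\alpha)$-gravity network of aspect ratio at most $8\Phi$, for a metric computable in polynomial time.
\end{lemma}
\begin{proof}
Decreasing $c$ if necessary, assume $c=2^{-\alpha}$. For $u\neq v$, let $\rho(u,v)=2^j$, where $j$ is the least integer with $w(u,v)\geq c^j$. Then $\rho^{-\alpha}\leq w<2^\alpha\rho^{-\alpha}$, and transitivity gives $\rho(u,z)\leq2\max\{\rho(u,v),\rho(v,z)\}$. Frink's lemma~\cite{Fri37}, in the form of~\cite[Theorem~1.2]{Sch06}, states that for a symmetric $\rho$ with this property, the shortest path metric $d$ with edge lengths $\rho$ satisfies $\rho/4\leq d\leq\rho$. Hence $(4d)^{-\alpha}\leq w\leq2^\alpha d^{-\alpha}$. Take all masses equal to $2^\alpha$.
\end{proof}

\subsection{A Complexity Assumption}

Only Section~\ref{sect:time} uses the following assumption. The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH) states that for no $\gamma>0$ can \textsc{3SAT} on $n$ variables be solved in time $O(2^{n^{1-\gamma}})$. Equivalently, $n$ may be the number of clauses~\cite[Lemma~4]{Man26}. It is weaker than the Exponential Time Hypothesis, whose refutation is reported in~\cite{Man26}.

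\section{Gravity Network Influence Maximization}\label{sect:alg}

This section proves our algorithmic result.

\begin{theorem}\label{thm:alg}
Fix $\alpha,\kappa\geq1$. There is a deterministic algorithm that, given an $(\alpha,\kappa)$-gravity network, thresholds, a budget and $\varepsilon\in(0,1]$, solves \infmax{} with slack $1+\varepsilon$ in time
\[
\exp\left(N^{1-1/\alpha}\left(\frac{\log(N\Phi)}{\varepsilon}\right)^{O(1)}\right).
\]
For every fixed $c\in(0,1]$, the same holds for $c$-transitive networks with $\alpha=\alpha(c)$.
\end{theorem}

\paragraph{The High-level Ideas}
We split the network recursively. At each cut we guess, for every round, how much influence each vertex receives from the other side. Given this guess, the two sides can be solved separately, however often the cascade moves between them. The difficulty is to keep the number of guesses small.

Suppose all masses are $1$ and we split a set of diameter $D$. Each infected vertex exerts a \emph{background} influence of order $D^{-\alpha}$ on the whole set, so the slack can absorb errors that are small compared with the total background. A vertex at distance $z$ from the cut exerts at most $z^{-\alpha}$ across it. If the cut is placed at random, the average of this quantity is governed by $\int z^{-\alpha}\,dz$, which diverges only logarithmically when $\alpha=1$. In that case some cut keeps the crossing influence within a polylogarithmic factor of the background in all rounds, apart from a few vertices that we treat exactly. A polylogarithmic sample of infections then describes everything that crosses the cut.

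\subsection{Schedules}

For use in Section~\ref{sect:random}, we allow vertices to be partially infected. Fix \emph{levels} $Q=\{0=q_0<q_1<\cdots<q_J=1\}$ and nondecreasing \emph{response functions} $F_v:\R_{\geq0}\to Q$. Let $T=NJ$. We add self-weights $w(v,v)=\max_{z\neq v}w(v,z)$, and write $w_v$ for the function $u\mapsto w(u,v)$.

\begin{definition}
A \emph{schedule} $x$ on $X\subseteq V$ gives each $v\in X$ a nondecreasing sequence $x_v(0),\ldots,x_v(T)$ in $Q$ with $x_v(0)\in\{0,1\}$. Its \emph{seeds} are the vertices with $x_v(0)=1$, and its \emph{value} is $\val(x)=\sum_{v\in X}x_v(T)$. For a function $\varphi$ whose domain contains $X$, write
\[
\ip{\varphi}{x(t)}=\sum_{u\in X}\varphi(u)x_u(t).
\]
A schedule on $V$ is \emph{$\lambda$-feasible} if $x_v(t+1)\leq F_v(\lambda\ip{w_v}{x(t)})$ for all non-seeds $v$ and all $t<T$.
\end{definition}

\begin{proposition}\label{prop:main}
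On an $(\alpha,\kappa)$-gravity network, for $\varepsilon\in(0,1]$, one can compute a $(1+\varepsilon)$-feasible schedule with at most $k$ seeds whose value is at least that of every $1$-feasible schedule with at most $k$ seeds. The running time is $\exp\big(N^{1-1/\alpha}(J\log(N\Phi/q_1)/\varepsilon)^{O(1)}\big)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $Q=\{0,1\}$, and let $F_v(y)=1$ exactly when $y\geq\theta_v$. The cascade of an optimal seed set is a $1$-feasible schedule of value $\OPT_1$. In the computed schedule, a non-seed $v$ that first reaches $1$ at time $t+1$ has $x_v(t)=0$, so its self-weight plays no role. By induction on $t$, every vertex that reaches $1$ is infected in the cascade of strength $1+\varepsilon$ from the seeds of the schedule. The statement for $c$-transitive networks follows from Lemma~\ref{lem:frink}.
\end{proof}

The rest of this section proves Proposition~\ref{prop:main}. We use the parameters
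\[
L=\left\lceil\log_2\frac{NJ\Phi}{q_1}\right\rceil+1,\qquad W=N^{1-1/\alpha},\qquad\Gamma=6\kappa WL^2(8L)^\alpha,
\]
\[
h=6L,\qquad\delta=\frac{\varepsilon}{4h},\qquad\eta=\frac{\delta}{h+1}.
\]
Suppose $\varphi$ takes values in $\{0\}\cup[w_{\min},w_{\max}]$. Then $\ip{\varphi}{x(t)}$ is nondecreasing in $t$, and its nonzero values lie in $[q_1w_{\min},Nw_{\max}]$. So the times at which it is nonzero split into at most $L$ intervals, on each of which it varies by a factor of at most $2$. We call these the \emph{$\varphi$-epochs} of $x$.

\subsection{Good Cuts}

\begin{definition}
A \emph{cut} of $X\subseteq V$ is a triple $C=(A,B,P)$, where the \emph{sides} $A,B$ are nonempty and partition $X$, and the \emph{border} $P$ is a subset of $X$. The \emph{background} $\beta$ and the \emph{exposure} $b$ of a vertex $u\in X$ are
\[
\beta(u)=\min_{v\in X\setminus\{u\}}w(u,v),\qquad
b(u)=\begin{cases}\max\{w(u,v):v\text{ is on the other side from }u\}&\text{if }u\notin P,\\0&\text{if }u\in P.\end{cases}
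\]
The cut is \emph{good} for a schedule $x$ on $X$ if $\ip{b}{x(t)}\leq\Gamma\ip{\beta}{x(t)}$ for all $t$.
\end{definition}

By the choice of self-weights, $\beta\leq w_v$ on all of $X$ for every $v\in X$. The next lemma is the only step in the proof of Proposition~\ref{prop:main} that uses the triangle inequality.

\begin{lemma}\label{lem:cut}
For every $X$ with $|X|\geq2$ and diameter $D$, one can list in polynomial time at most $7N$ cuts of $X$, each with $|P|\leq\Gamma$, such that:
\begin{enumerate}
\item each side of each listed cut has at most $\frac78|X|$ vertices or has diameter at most $D/2$;
\item for every schedule on $X$, some listed cut is good.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=D/(4L)$. Starting with $Y=X$, repeat the following until $Y$ is empty. Pick $z\in Y$, and let $Y_i$ be the set of vertices of $Y$ within distance $is$ of $z$. Take the least $i\geq0$ with $|Y_{i+1}|\leq2|Y_i|$, call $Y_i$ a \emph{core}, and delete $Y_{i+1}$ from $Y$. Since $|Y_i|\geq2^i$, we have $(i+1)s\leq D/4$. The cores together contain at least $|X|/2$ vertices, and different cores are more than $s$ apart.

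If some core has at least $|X|/4$ vertices, let $Z$ be that core. Otherwise, add cores to $Z$ one at a time until $|Z|\geq|X|/8$. Let $a=\lceil N^{1/\alpha}\rceil$. For $r\in[0,s]$, put $\gap(u)=|d(u,Z)-r|$ and
\[
A=\{u\in X:d(u,Z)\leq r\},\qquad B=X\setminus A,\qquad P=\{u\in X:\gap(u)<s/a\}.
\]
This triple changes at no more than $3N$ values of $r$, so at most $6N+1$ triples occur. We list those with $|P|\leq\Gamma$.

To prove (1), suppose first that $Z$ is a core with at least $|X|/4$ vertices. Then $A$ lies within distance $D/4$ of the center of that core. So $A$ has diameter at most $D/2$, and $0<|B|\leq\frac34|X|$. In the other case $|Z|<\frac38|X|$. The remaining cores then contain more than $|X|/8$ vertices and lie in $B$, so both sides have at least $|X|/8$ vertices.

To prove (2), choose $r$ uniformly from $[0,s]$. The random variable $\gap(u)$ has density at most $2/s$. Hence $\E|P|\leq2N/a\leq2W$, and $|P|>\Gamma$ with probability at most $1/3$. If $u$ and $v$ are on different sides, then $d(u,v)\geq|d(u,Z)-d(v,Z)|\geq\gap(u)$. Therefore
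\begin{align*}
\E\,b(u)&\leq m_u\left(\frac as\right)^{\alpha-1}\E\left[\frac{\mathbf 1\{\gap(u)\geq s/a\}}{\gap(u)}\right]
\leq m_u\left(\frac as\right)^{\alpha-1}\left(\frac2s\int_{s/a}^s\frac{dz}z+\frac1s\right)\\
&\leq WL(8L)^\alpha\frac{m_u}{D^\alpha}\leq\frac{\Gamma}{6L}\,\beta(u).
\end{align*}
Here we used $a^{\alpha-1}\leq2^{\alpha-1}W$, $2\ln a+1\leq2L$, and $\beta(u)\geq m_u/(\kappa D^\alpha)$.

Fix a schedule $x$, and let $t_1$ be the last time of a $\beta$-epoch. By Markov's inequality, $\ip{b}{x(t_1)}\leq\frac\Gamma2\ip{\beta}{x(t_1)}$ except with probability $1/(3L)$. With probability at least $1/3$, the cut is listed and this holds for all epochs. Then every $t$ in the epoch ending at $t_1$ satisfies
\[
\ip{b}{x(t)}\leq\ip{b}{x(t_1)}\leq\tfrac\Gamma2\ip{\beta}{x(t_1)}\leq\Gamma\ip{\beta}{x(t)}.
\]
At times outside all epochs, $x(t)=0$.
\end{proof}

\subsection{Describing the Influence Across a Cut}

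Fix a listed cut $C=(A,B,P)$ of $X$. For $u,v\in X$, let $\chi_v(u)=w(u,v)$ if $u$ and $v$ are on different sides, and $\chi_v(u)=0$ otherwise. Define
\[
\varphi_v=\chi_v+\frac\delta\Gamma\,b.
\]
The \emph{tests} of $C$ are the functions $\beta$, $b$, and $\varphi_v$ for $v\in X$. The added multiple of $b$ ensures that each test $\varphi$ among $b$ and the $\varphi_v$ satisfies
\begin{equation}\label{eqn:ratio}
\frac\delta\Gamma\,b(u)\leq\varphi(u)\leq2b(u)\qquad\text{for all }u\in X\setminus P.
\end{equation}
A \emph{table} $g$ assigns a number $g(\varphi,t)\geq0$ to each test and each time. It \emph{fits} a schedule $x$ on a subset of $X$ if
\[
\ip{\varphi}{x(t)}\leq g(\varphi,t)\leq e^\eta\ip{\varphi}{x(t)}\qquad\text{for all tests }\varphi\text{ and all }t.
\]

\begin{lemma}\label{lem:table}
There is a number $G=\exp(W(JL/\varepsilon)^{O(1)})$ such that, for each listed cut $C$ of $X$, one can enumerate in time $G^{O(1)}$ a family $\mathcal G_C$ of at most $G$ tables, one of which fits any given schedule on any subset of $X$.
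\end{lemma}
\begin{proof}
Extend the schedule $x$ by zero to all of $X$. We give a description of $W(JL/\varepsilon)^{O(1)}$ bits from which a fitting table can be computed. The family $\mathcal G_C$ is obtained by decoding all descriptions of this length. A vertex or a time takes $O(L)$ bits.

For the test $\beta$, round each nonzero $\ip{\beta}{x(t)}$ up to $q_1w_{\min}$ times a power of $e^\eta$. There are $O(L/\eta)$ possible results, and we record when each is first reached.

For the other tests, split $\ip{\varphi}{x(t)}$ into its terms from $P$ and from $X\setminus P$. We record the sequences of the border vertices exactly, using $O(\Gamma JL)$ bits. The terms from $X\setminus P$ vanish outside the $b$-epochs.

Consider a $b$-epoch with last time $t_1$, and let $\Lambda=\ip{b}{x(t_1)}$. Draw a pair $(u,\tau)$ with $u\in X\setminus P$ and $0\leq\tau\leq t_1$ with probability
\[
b(u)\big(x_u(\tau)-x_u(\tau-1)\big)/\Lambda,
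\]
where $x_u(-1)=0$. For $t$ in the epoch, consider the random variable $\mathbf 1\{\tau\leq t\}\,\varphi(u)/b(u)$. By~\eqref{eqn:ratio}, it lies in $[0,2]$, and its mean is
\[
\frac1\Lambda\sum_{u\in X\setminus P}\varphi(u)x_u(t)\geq\frac\delta\Gamma\cdot\frac{\ip{b}{x(t)}}{\Lambda}\geq\frac{\delta}{2\Gamma}.
\]
Apply the multiplicative Chernoff bound and a union bound over the $2^{O(L)}$ choices of $(\varphi,t)$. We find a sample of $O(\Gamma L/(\delta\eta^2))$ pairs on which all the empirical means are within a factor $e^{\eta/4}$ of the true means.

We record the endpoints of the epoch, this sample, and the number $\hat\Lambda$ obtained by rounding $\Lambda$ up to $q_1w_{\min}$ times a power of $e^{\eta/4}$. The empirical mean multiplied by $e^{\eta/4}\hat\Lambda$ lies between $1$ and $e^\eta$ times $\sum_{u\in X\setminus P}\varphi(u)x_u(t)$. Adding the exact border terms gives $g(\varphi,t)$. There are at most $L$ epochs, so the description has the claimed length.
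\end{proof}

\subsection{A Dynamic Programming Algorithm}

A \emph{call} $\textsc{Solve}(X,\mathcal C,y)$ receives a set $X$, the sequence $\mathcal C$ of cuts that led from $V$ to $X$, and numbers $y(v,t)\geq0$ for $v\in X$. The number $y(v,t)$ is the influence that $v$ has been promised from outside $X$ at time $t$. The \emph{depth} of the call is $i=|\mathcal C|$. Let $\lambda_i=1+4\delta(h-i)$. A schedule $x$ on $X$ is \emph{acceptable} for the call if
\begin{equation}\label{eqn:accept}
x_v(t+1)\leq F_v\big(y(v,t)+\lambda_i\ip{w_v}{x(t)}\big)\qquad\text{for all non-seeds }v\in X\text{ and all }t<T.
\end{equation}
The \emph{signature} of $x$ consists of its number of seeds and, for each $C\in\mathcal C$, the first table of $\mathcal G_C$ that fits $x$. The call proceeds as follows.
\begin{enumerate}
\item If $|X|=1$, every schedule on $X$ is a candidate.
\item Otherwise, do the following for every listed cut $C=(A,B,P)$ of $X$ and every $g\in\mathcal G_C$. Set $y'(v,t)=y(v,t)+g(\varphi_v,t)$, and append $C$ to $\mathcal C$ to obtain $\mathcal C'$. Run $\textsc{Solve}(A,\mathcal C',y')$ and $\textsc{Solve}(B,\mathcal C',y')$. Every union of one schedule from each returned list is a candidate.
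\item Discard the candidates that are not acceptable. For each signature that remains, return one candidate of largest value.
\end{enumerate}
The algorithm runs $\textsc{Solve}(V,\emptyset,0)$ and outputs the most valuable returned schedule with at most $k$ seeds. Since $\lambda_0=1+\varepsilon$, the output is $(1+\varepsilon)$-feasible.

\paragraph{The Running Time}
By Lemma~\ref{lem:cut}(1), the depth never exceeds $\log_{8/7}N+\log_2\Phi+1\leq h$. In particular, $\lambda_i\geq1$ in every call. Each call makes at most $14NG$ recursive calls and returns at most $(N+1)G^h$ schedules. A single vertex has at most $(T+2)^J$ schedules, and we may assume that this is at most $G$. The total time is $(NG)^{O(h)}$, as Proposition~\ref{prop:main} requires.

\paragraph{The Algorithm Correctness}
Let $x^\ast$ be a $1$-feasible schedule with at most $k$ seeds, and let $x^\ast_X$ be its restriction to $X$. We single out some calls as \emph{faithful}. The root call is faithful. In a faithful call with $|X|\geq2$, fix a listed cut $C$ that is good for $x^\ast_X$ and a table $g\in\mathcal G_C$ that fits $x^\ast_X$. These exist by Lemmas~\ref{lem:cut} and~\ref{lem:table}. The two recursive calls made for $C$ and $g$ are faithful.

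In a given call, a schedule $x$ on $X$ is \emph{$j$-close} if it has the same number of seeds as $x^\ast_X$, has at least the same value, and satisfies
\[
e^{-j\eta}\ip{\varphi}{x^\ast_X(t)}\leq\ip{\varphi}{x(t)}\leq e^{j\eta}\ip{\varphi}{x^\ast_X(t)}
\]
for all $t$ and all tests $\varphi$ of all cuts in $\mathcal C$. Applied to the root, the following lemma completes the proof of Proposition~\ref{prop:main}.

\begin{lemma}
Every faithful call of depth $i$ returns an $(h-i+1)$-close schedule.
\end{lemma}
\begin{proof}
Two schedules with the same signature agree within a factor $e^\eta$ on all tests of the cuts in $\mathcal C$. It therefore suffices to find an acceptable candidate that is $(h-i)$-close. We argue by induction from the leaves.

Suppose $X=\{v\}$. Each $u\neq v$ is separated from $v$ by one of the cuts in $\mathcal C$. The tables chosen for these cuts fit the corresponding restrictions of $x^\ast$, and $\varphi_v\geq\chi_v$ for each cut. Hence $y(v,t)\geq\sum_{u\neq v}w(u,v)x^\ast_u(t)$. So $x^\ast_X$ itself is acceptable.

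Suppose $|X|\geq2$, and let $C=(A,B,P)$ and $g$ be the fixed choices. By induction, the faithful recursive calls return $(h-i)$-close schedules $x^A$ and $x^B$. All the quantities in the definition of closeness are additive over $A$ and $B$. So the union $x$ of $x^A$ and $x^B$ is $(h-i)$-close, and it also satisfies the closeness inequalities for the tests of $C$.

It remains to check that $x$ is acceptable. Fix $v\in X$ and $t$. Since $C$ is good and $(h+1)\eta=\delta$,
\[
\ip{b}{x(t)}\leq e^\delta\ip{b}{x^\ast_X(t)}\leq e^\delta\Gamma\ip{\beta}{x^\ast_X(t)}\leq e^{2\delta}\Gamma\ip{\beta}{x(t)}\leq e^{2\delta}\Gamma\ip{w_v}{x(t)}.
\]
Since $g$ fits $x^\ast_X$, we obtain
\begin{align*}
g(\varphi_v,t)\leq e^\delta\ip{\varphi_v}{x(t)}
&\leq e^\delta\ip{\chi_v}{x(t)}+\delta e^{3\delta}\ip{w_v}{x(t)}\\
&\leq\ip{\chi_v}{x(t)}+4\delta\ip{w_v}{x(t)},
\end{align*}
where the last step uses $\chi_v\leq w_v$ and $\delta\leq1/6$. Say $v\in A$; the other case is symmetric. Then $\ip{w_v}{x(t)}=\ip{w_v}{x^A(t)}+\ip{\chi_v}{x(t)}$. As $\lambda_{i+1}\geq1$ and $\lambda_i=\lambda_{i+1}+4\delta$,
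\[
y(v,t)+g(\varphi_v,t)+\lambda_{i+1}\ip{w_v}{x^A(t)}\leq y(v,t)+\lambda_i\ip{w_v}{x(t)}.
\]
The schedule $x^A$ is acceptable for its own call, and $F_v$ is nondecreasing. Hence~\eqref{eqn:accept} holds for $x$.
\end{proof}

\section{Smoothed and Stochastic Influence Maximization}\label{sect:random}

\subsection{Replacing Slack by a Random Perturbation}

The slack matters only at the few strengths where the optimum jumps. This gives an ordinary approximation guarantee in the style of smoothed analysis~\cite{SpT04}.

\begin{theorem}\label{thm:smooth}
In the setting of Theorem~\ref{thm:alg}, let $\zeta\in(0,1]$, and let the strength of the cascade be $\lambda=e^\xi$, where $\xi$ is uniform on $[0,\zeta]$ and is revealed to the algorithm. In time $\exp\big(N^{1-1/\alpha}(\log(N\Phi)/(\varepsilon\zeta))^{O(1)}\big)$, one can find $S$ with $|S|\leq k$ such that $\sigma_\lambda(S)\geq(1-\varepsilon)\OPT_\lambda$ with probability at least $1-\varepsilon$ over $\xi$.
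\end{theorem}
\begin{proof}
Let $\omega=\varepsilon^2\zeta/(4\ln N)$. Apply Theorem~\ref{thm:alg} to the thresholds $e^{\omega-\xi}\theta_v$ with slack $e^\omega$. This gives $\sigma_\lambda(S)\geq\OPT_{e^{\xi-\omega}}$. The function $\psi(s)=\ln\OPT_{e^s}$ is nondecreasing with values in $[0,\ln N]$, so
\[
\E[\psi(\xi)-\psi(\xi-\omega)]=\frac1\zeta\left(\int_{\zeta-\omega}^\zeta\psi-\int_{-\omega}^0\psi\right)\leq\frac{\omega\ln N}\zeta\leq\varepsilon^2.
\]
By Markov's inequality, the difference is at most $\varepsilon$ with probability at least $1-\varepsilon$. In that case $\sigma_\lambda(S)\geq e^{-\varepsilon}\OPT_\lambda$.
\end{proof}

\subsection{Random Graphs and Random Thresholds}

We now turn to the pre-sampling model of~\cite{ST19}, with the hierarchy replaced by any $c$-transitive weights $w\leq1$. After the seeds are chosen, each edge $\{u,v\}$ appears with probability $w(u,v)$, and each $\theta_v$ is drawn from a given distribution function $P_v$. All these draws are independent, and $\theta_v=\infty$ is allowed. At strength $\lambda$, a vertex $v$ is infected once it has at least $\theta_v/\lambda$ infected neighbors. Let $\bar\sigma_\lambda(S)$ be the expected final number of infected vertices.

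\begin{theorem}\label{thm:stoch}
There is an absolute constant $C_0$ such that the following holds for every fixed $c\in(0,1]$. Let $\varepsilon\in(0,1]$, and suppose that all thresholds are almost surely at least $\theta_0=C_0\varepsilon^{-2}\ln(N/\varepsilon)$. Within the time bound of Theorem~\ref{thm:alg}, one can find $S$ with $|S|\leq k$ and
\[
\bar\sigma_{1+\varepsilon}(S)\geq(1-\varepsilon)\max_{|S'|\leq k}\bar\sigma_1(S').
\]
\end{theorem}
\begin{proof}
Let $\omega=\varepsilon/20$. Let $Q$ consist of $0$ and the numbers $1,(1+\omega)^{-1},(1+\omega)^{-2},\ldots$, down to the first one that is at most $\omega/N$. Let $F_v(y)$ be $P_v((1+4\omega)y)$ rounded down to $Q$. Thus
\[
F_v(y)\leq P_v((1+4\omega)y)\leq(1+\omega)F_v(y)+\omega/N.
\]
By Lemma~\ref{lem:frink}, we can apply Proposition~\ref{prop:main} with accuracy $\omega$. Let $x$ be the resulting schedule, and output its seed set $S$.

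We use the following Chernoff bound. A sum of independent indicators with mean $\mu$ lies strictly between $(1-\omega)\mu-a$ and $(1+\omega)\mu+a$, except with probability $2e^{-\omega a/2}$. We take $a=\omega\theta_0-2$ and apply the bound to at most $N(T+1)$ sums below. For large $C_0$, all these estimates hold except with probability $\omega/N$. Their failure changes an expected cascade size by at most $\omega$.

We first bound the optimum. Let $S^\ast$ be an optimal seed set. Let $x^\ast$ be the schedule with seeds $S^\ast$ and $x^\ast_v(t+1)=F_v(\ip{w_v}{x^\ast(t)})$ for non-seeds. It is $1$-feasible. Every round that changes it raises some vertex by a level, so $x^\ast(T)$ is a fixed point. Put $y_v=\ip{w_v}{x^\ast(T)}$ and
\[
U=S^\ast\cup\{v:\theta_v\leq(1+4\omega)y_v\}.
\]
Each $u$ lies in $U$ independently, with probability at most $(1+\omega)x^\ast_u(T)+\omega/N$. The number of neighbors of $v$ in $U$ is thus a sum of independent indicators with mean at most $(1+\omega)y_v+\omega$. By our estimate, it is less than $(1+\omega)^2y_v+\omega\theta_0$. If $v\notin U$, this is less than $\theta_v$, because $(1+\omega)^2/(1+4\omega)+\omega\leq1$. So the cascade stays inside $U$, and
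\[
\bar\sigma_1(S^\ast)\leq(1+\omega)\val(x^\ast)+2\omega.
\]

We next bound the cascade from $S$. Generate the thresholds from independent uniform variables $\xi_v\in(0,1]$, so that $\theta_v\leq y$ exactly when $\xi_v\leq P_v(y)$. Let $U_t=\{u:\xi_u\leq x_u(t)\}$, so $U_0=S$. Fix $v$ and $t<T$, and put $y=\ip{w_v}{x(t)}$. The number of neighbors of $v$ in $U_t$ is a sum of independent indicators with mean at least $y-1$, since the self-weight is at most $1$. By our estimate, it is at least $(1-\omega)y-\omega\theta_0$.

If $v\in U_{t+1}$ is not a seed, feasibility gives $\theta_v\leq(1+4\omega)(1+\omega)y$. So $v$ has at least $(1-7\omega)\theta_v\geq\theta_v/(1+\varepsilon)$ neighbors in $U_t$. By induction, all of $U_T$ is infected at strength $1+\varepsilon$. Hence $\bar\sigma_{1+\varepsilon}(S)\geq\val(x)-\omega$. Finally, $\val(x)\geq\val(x^\ast)$ and $\bar\sigma_1(S^\ast)\geq1$ give $\bar\sigma_{1+\varepsilon}(S)\geq(1-4\omega)\bar\sigma_1(S^\ast)$.
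\end{proof}

\section{Inapproximability Below the Threshold}

In this section we show that the full worst-case hardness returns as soon as $c<1/2$.

\begin{theorem}\label{thm:hard}
Fix $\alpha>1$, an integer $K\geq1$, and $\gamma\in(0,1)$. Consider networks whose vertices are points in the plane, with $w(u,v)=\|u-v\|^{-\alpha}$ and $\Phi=N^{O(1)}$. The following two cases are NP-hard to tell apart:
\begin{itemize}
\item \yes: some $S$ with $|S|\leq k$ has $\sigma_1(S)\geq N-N^\gamma$;
\item \no: every $S$ with $|S|\leq Kk$ has $\sigma_K(S)\leq N^\gamma$.
\end{itemize}
For every fixed $c<1/2$, the same holds for $c$-transitive networks with rational weights and $\Phi=N^{O(1)}$.
\end{theorem}

The gap holds at all strengths in $[1,K]$ simultaneously. In particular, for $K\geq3$ it survives the perturbation in Theorem~\ref{thm:smooth}.

\paragraph{The High-level Ideas}
A row of points at unit spacing carries a cascade over any distance. Its total influence at distance $\Delta$ is $O(\Delta^{1-\alpha})$, regardless of its length. For $\alpha>1$, rows therefore behave as insulated wires, and we can use them to simulate a directed graph. At $\alpha=1$ the influence of a long row no longer fades in this way, and the construction fails.

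\subsection{A Hard Directed Graph}

In a directed graph with thresholds $t_y$, the cascade of strength $K$ infects $y$ once at least $t_y/K$ of its in-neighbors are infected.

A \textsc{LabelCover} instance consists of a biregular bipartite multigraph $(U,U',E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every constant $\delta_0>0$, it is NP-hard to distinguish \yes{} instances, where some labeling satisfies all edges, from \no{} instances, where no labeling satisfies more than a $\delta_0$ fraction~\cite{ALMSS98,Raz98,Fei98}.

\begin{lemma}\label{lem:digraph}
Fix an integer $K\geq1$, and let $\delta_0=1/(5K^5)$. From a \textsc{LabelCover} instance of size $n$ and an integer $M$, one can build in time $\mathrm{poly}(n,M)$ a budget $k$ and a loopless directed graph $H$ with at least $M$ consecutively numbered vertices, such that the following hold for some $B=\mathrm{poly}(n)$ independent of $M$.
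\begin{enumerate}
\item All thresholds satisfy $1\leq t_y\leq B$, and every arc $(x,y)$ has $|x-y|\leq B$.
\item In the \yes{} case, some $k$ seeds infect all but at most $B$ vertices at strength $1$.
\item In the \no{} case, any $Kk$ seeds infect at most $B$ vertices at strength $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=|U|$ and $m=K^2k+1$. For each $u\in U$ and $a\in\Sigma$, create an input vertex $(u,a)$ with threshold $1$ and no incoming arcs. Then create $m$ copies of the following verifier, all sharing these inputs:
\begin{itemize}
\item for each $e=(u,v)\in E$ and $a'\in\Sigma'$, a vertex $(e,a')$ of threshold $1$, with arcs from all $(u,a)$ such that $\pi_e(a)=a'$;
\item for each $v\in U'$ and $a'\in\Sigma'$, a vertex $(v,a')$ of threshold $\deg(v)$, with arcs from all $(e,a')$ such that $e$ is incident to $v$;
\item for each $v\in U'$, a vertex $v$ of threshold $1$, with arcs from all $(v,a')$;
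\item an output vertex of threshold $|U'|$, with arcs from all these vertices $v$.
\end{itemize}
Let $n_0$ be the number of vertices so far. The $m$ outputs form layer $0$. Append layers $1,\ldots,M$ of $m$ vertices each. Every vertex in these layers has threshold $m$ and an arc from every vertex of the previous layer. Number the first $n_0$ vertices arbitrarily and then the layers in order. Property (1) holds with $B=n_0+2m$. Seeding a satisfying labeling infects every layer, which gives (2).

For (3), let $\Sigma_u$ be the set of labels $a$ for which $(u,a)$ is a seed. Suppose the output of a verifier containing no seed is infected. Then at least $|U'|/K$ vertices $v\in U'$ have a label $a'_v$ that lies in $\pi_e(\Sigma_u)$ for at least $\deg(v)/K$ edges $e=(u,v)$. These edges make up at least a $1/K^2$ fraction of $E$.

Since $\sum_u|\Sigma_u|\leq K|U|$, the vertices with $|\Sigma_u|>2K^3$ are incident to at most a $1/(2K^2)$ fraction of $E$. Label each of the above vertices $v$ by $a'_v$, and each $u$ with $\Sigma_u\neq\emptyset$ by a random element of $\Sigma_u$. In expectation this satisfies at least a $1/(4K^5)$ fraction of the edges, a contradiction.

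So at most $Kk<m/K$ vertices of layer $0$ are infected. By induction, only seeds are infected in later layers. The total is at most $n_0+Kk\leq B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{The Reduction}
Apply Lemma~\ref{lem:digraph} with $4K$ in place of $K$; we choose $M$ at the end. Let $p=2B+2$ and $\mu=1/\lceil4Kp^{\alpha+1}\rceil$. Choose an integer $\Delta$ with $\mu\Delta^\alpha\geq2$ and $(1+1/\Delta)^\alpha\leq3/2$, and then an integer $R\geq4\Delta$, so that
\begin{equation}\label{eqn:noise}
2p\sum_{j\geq0}\max\{\Delta,j\}^{-\alpha}\leq\frac\mu{4K},\qquad
4p\left(\frac{4p\Delta}R\right)^\alpha\sum_{j\geq1}j^{-\alpha}\leq\frac1{4K}.
\end{equation}
Since $\alpha>1$, the first sum is $O(\Delta^{1-\alpha})$ and the second converges. So $\Delta$ and $R$ can be taken polynomial in $B$. We place the following points in the plane.
\begin{itemize}
\item For each vertex $x$ of $H$, the \emph{road} of $x$ consists of the integer points at height $\Delta\cdot(x\bmod p)$ with first coordinate in $[(x-B)R,(x+B)R]$. Its point with first coordinate $xR$ is the \emph{sensor} of $x$.
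\item For each arc $(x,y)$, let $D$ be the difference between the heights of the two roads, so $\Delta\leq D<p\Delta$. The \emph{town} of $(x,y)$ consists of $\lceil\mu(D+1)^\alpha\rceil$ equally spaced points at the height of road $x$, with first coordinates strictly between $yR$ and $yR+1$. We say that this town is in \emph{column} $y$.
\end{itemize}
Let $V_x$ consist of the road of $x$ and the towns of the arcs leaving $x$. The sensor of $y$ has threshold $t_y\mu\leq1$. Every other point has threshold $1$.

\paragraph{The Reduction Correctness}
Points in different sets $V_x$ are at least $\Delta$ apart. The town of $(x,y)$ has at most $2\mu D^\alpha$ points, whose distances to the sensor of $y$ lie in $[D,D+1]$. So its total influence on that sensor lies in $[\mu,2\mu]$.

Each $V_x$ is connected by ties of weight at least $1$. Hence one infected point of $V_x$ infects all of $V_x$. Moreover, $t_y$ infected towns in column $y$ infect the sensor of $y$. In the \yes{} case, seeding $k$ sensors therefore infects all but at most $B$ of the sets $V_x$.

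In the \no{} case, let $|S|\leq Kk$. Let $I$ be the set infected in $H$ at strength $4K$ from the seeds $\{x:V_x\cap S\neq\emptyset\}$. Then $|I|\leq B$. We show that the cascade of strength $K$ from $S$ stays inside $V_I=\bigcup_{x\in I}V_x$. Fix $y\notin I$ and a point $z\in V_y$. We split the influence of $V_I$ on $z$ into three parts.
\begin{enumerate}
\item The road points lie on $p$ horizontal lines. Each line has at most two road points at horizontal distance in $[j,j+1)$ from $z$, and those in $V_I$ are at least $\Delta$ away from $z$. By~\eqref{eqn:noise}, they contribute at most $\mu/(4K)$.
\item Let $y'$ be an integer nearest to the first coordinate of $z$ divided by $R$. Column $y'$ has at most $p$ towns of at most $2\mu(p\Delta)^\alpha$ points each. Those in $V_I$ contribute at most $2\mu p^{\alpha+1}\leq1/(2K)$.
\item The towns in columns $y'\pm j$, for $j\geq1$, are at distance at least $(j-\frac12)R-1\geq jR/4$ from $z$. By~\eqref{eqn:noise}, they contribute at most $\mu/(4K)$ in total.
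\end{enumerate}
If $z$ is not a sensor, the total is less than $1/K$, so $z$ is not infected. If $z$ is the sensor of $y$, then $y'=y$. Fewer than $t_y/(4K)$ in-neighbors of $y$ lie in $I$, so the second part is less than $t_y\mu/(2K)$. The total is then less than $t_y\mu/K$, and again $z$ is not infected.

\paragraph{The Size of the Construction}
Every $V_x$ has at most $B'=\mathrm{poly}(n)$ points, where $B'$ does not depend on $M$. Take $M=\lceil(BB')^{1/\gamma}\rceil$. Then $BB'\leq N^\gamma$, $N=\mathrm{poly}(n)$, and $\Phi=N^{O(1)}$. This proves the statement for the plane.

For the last statement, we may increase $c$ to a rational number below $1/2$. Let $\alpha=\log_2(1/c)$, and replace each weight $d^{-\alpha}$, where $d=\|u-v\|$, by
\begin{equation}\label{eqn:round}
\psi(d)=c^{\lfloor\log_2d\rfloor}\in[d^{-\alpha},d^{-\alpha}/c].
\end{equation}
For any metric, these weights are $c$-transitive, since $d(u,z)\leq2\max\{d(u,v),d(v,z)\}$. The replacement increases each weight by a factor of at most $1/c$. It therefore suffices to run the construction with $\lceil K/c\rceil$ in place of $K$. \qed

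\section{Lower Bounds on the Running Time}\label{sect:time}

\subsection{The Exponent for $c<1/2$}

\begin{theorem}\label{thm:exp}
Assume Almost-ETH. Fix $c<1/2$, let $\alpha=\log_2(1/c)$, and fix $\gamma\in(0,1-1/\alpha)$. No algorithm solves \infmax{} with slack $5/4$ on $c$-transitive networks with $\Phi=N^{O(1)}$ in time $\exp(O(N^{1-1/\alpha-\gamma}))$.
\end{theorem}

\paragraph{The Reduction}
By increasing $c$ slightly and halving $\gamma$, we may assume that $c$ is rational. The standard reductions turn a \textsc{3SAT} formula into a \textsc{VertexCover} instance $(H,k)$ of maximum degree $3$ whose size is linear in the number of clauses~\cite{GJS76}. Let $H$ have $n$ vertices, none of them isolated.

Let $\psi$ be as in~\eqref{eqn:round}. Choose a constant integer $r$ with $\sum_{j\geq r}\psi(j)\leq1/50$. Let $\ell$ be the least positive integer with $4n\ell\,\psi(\ell)\leq\psi(r)/4$, so $\ell=O(n^{1/(\alpha-1)})$.

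For each ordered pair $(x,y)$ of adjacent vertices, join $x$ to $y$ by a new path of $\ell+r$ unit edges. The $\ell$ internal points of this path nearest to $x$ form the \emph{wire} $(x,y)$. The vertices of our network are the vertices of $H$ and the points of all wires. Let $d$ be the shortest path distance along the new paths, truncated at $\ell+r$, and let $w=\psi(d)$. The network is $c$-transitive, with $\Phi=N^{O(1)}$ and $N\leq4n\ell$. Hence $N^{1-1/\alpha}=O(n)$.

The total influence of the wire $(x,y)$ on $y$ is $\mu=\sum_{j=r}^{r+\ell-1}\psi(j)$. Give each vertex $x$ of $H$ the threshold $\deg(x)\mu$, and give each wire point the threshold $1$. Let $V_x$ consist of $x$ and all the wires $(x,y)$.

\paragraph{The Reduction Correctness}
Suppose $H$ has a vertex cover of size $k$, and seed it. Each seed $x$ infects $V_x$. Each other vertex $y$ of $H$ then receives $\deg(y)\mu$ and infects $V_y$. So $\OPT_1=N$.

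Otherwise, any $k$ seeds miss $V_x\cup V_y$ for some edge $\{x,y\}$. We show that no point of $V_x$ can be infected at strength $5/4$ by the complement of $V_x\cup V_y$. The same holds for $V_y$ by symmetry. Note that any point receives at most $N\psi(\ell)\leq\mu/4$ from the points at distance $\ell+r$.

The vertex $x$ receives at most $(\deg(x)-1)\mu+\mu/4\leq\frac34\deg(x)\mu$, which is not enough. Now consider a point of a wire $(x,z)$. Every point outside $V_x$ is at distance at least $r$ from it. Such a point is closer than $\ell+r$ only if it is $z$ or lies on one of the at most $10$ paths incident to $x$ or $z$. Each of these paths has at most two points at any given distance below $\ell+r$. So the total influence is at most $21/50+\mu/4<1/2$, which is again not enough.

Thus $\OPT_{5/4}<N$, and an algorithm with slack $5/4$ decides the \textsc{VertexCover} instance. Since $N^{1-1/\alpha}=O(n)$, the running time in the theorem would contradict Almost-ETH. \qed

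\subsection{No Polynomial Time Algorithm for $c<1$}

\begin{theorem}\label{thm:nopoly}
Assume Almost-ETH. For every $c<1$ there is $\varepsilon>0$ such that, for every $\gamma\in(0,1)$, no polynomial time algorithm can tell apart the following two cases on $c$-transitive networks with $\Phi\leq2$:
\begin{itemize}
\item \yes: $\OPT_1=N$;
\item \no: $\OPT_{1+\varepsilon}\leq N^\gamma$.
\end{itemize}
\end{theorem}

We use the following consequence of~\cite[Theorem~1]{Man26}. Under Almost-ETH, for every constant $\rho>0$, no polynomial time algorithm distinguishes graphs that contain a $k$-clique from graphs in which every $k$ vertices span at most $\rho\binom k2$ edges.

\paragraph{The Reduction}
We may increase $c$ to a rational number in $[1/2,1)$. Let $\varepsilon=(1-c)/4$ and $\rho=\varepsilon/25$. Let $H$ be a graph on $n$ vertices. We may assume $k\geq10/\varepsilon$, since smaller $k$ can be handled by exhaustive search.

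The network contains two copies $u$ and $u'$ of each vertex of $H$, and enough extra vertices that $N^\gamma\geq2n$. The tie between $u$ and $v'$ is \emph{strong} if $u=v$ or $\{u,v\}$ is an edge of $H$. Strong ties have weight $1$, all other ties have weight $c$, and all thresholds equal $k$.

\paragraph{The Reduction Correctness}
Seeding the first copies of a $k$-clique infects its second copies. Every remaining vertex then receives at least $2ck\geq k$, so $\OPT_1=N$.

Conversely, suppose that at most $k$ seeds infect at least $j=\lceil\varepsilon k\rceil$ further vertices at strength $1+\varepsilon$. Consider the first $j$ of them. Each receives at least $(1-\varepsilon)k$ from at most $(1+\varepsilon)k$ earlier vertices. If $s$ of those ties are strong, then $c(1+\varepsilon)k+(1-c)s\geq(1-\varepsilon)k$, so $s\geq k/2$.

We have found at least $\varepsilon k^2/2$ strong ties on at most $2k$ vertices. At most $k$ of them join two copies of the same vertex, and each edge of $H$ accounts for at most two of the others. So some set of at most $2k$ vertices of $H$ spans at least $\varepsilon k^2/4-k/2\geq\varepsilon k^2/5$ edges. By averaging, some $k$ vertices span at least a fifth of these edges, which is more than $\rho\binom k2$. For a sparse $H$ this is impossible, and hence $\OPT_{1+\varepsilon}\leq2k\leq N^\gamma$. \qed

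\section{Conclusion}

For known thresholds and polynomially related weights, a small slack changes which networks are hard for nonsubmodular \infmax. If the third tie of every triad is at least half as strong as the weaker of the other two, the problem can be solved with slack in quasi-polynomial time, even though influence is mutual and the network need not resemble a hierarchy. If one half is replaced by any smaller constant, the $N^{1-\gamma}$ inapproximability returns, and no constant slack removes it.

The powers of $\log N$ in our running time are large, so the algorithm is not practical as it stands. It would be interesting to know whether polynomial time is possible for $\alpha=1$ in the plane, where Theorem~\ref{thm:nopoly} does not apply.

Theorem~\ref{thm:stoch} needs thresholds that are at least logarithmic, because its proof replaces random quantities by their means. We leave the following problem open: for random graphs with $1/2$-transitive edge probabilities and independent random thresholds of constant size, can a constant-factor approximation be computed in quasi-polynomial time if the algorithm's seeds are evaluated with all edge probabilities multiplied by $1+\varepsilon$ and capped at $1$?

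\end{document}
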